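# MAXIMIZATION OVER THE INTERSECTION OF A REDUCIBLE PAIR OF GREEDY-POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing the sum of coordinates over the nonnegative common points of two greedy-polyhedra (bisubmodular polyhedra) in $\mathbf R^n$ given by integer-valued functions. For compatible polyhedra, Karzanov turned an integral optimum of the associated polymatroid intersection problem into a half-integral optimum of this problem. His method has $O(n^2)$ iterations, each changing up to three coordinates.

We strengthen this result and extend it to a strictly larger class, the reducible pairs, which we characterize by a distance formula. For these pairs each iteration needs to change only two coordinates. The solution obtained is an optimal solution nearest to the initial point, and it is the centre of two cubes with integral vertices, one in each polyhedron. After one more polymatroid intersection, at most $n$ iterations are needed. From any prescribed integral optimum there exists a sequence of $O(n\log^4 n)$ steps, which is best possible up to the logarithmic factor.

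The structure of the solution does not extend to arbitrary objective vectors. Our example disproves a conjecture of Sadli and Sebő on edge-disjoint paths.

## 1. Introduction

Let $T$ be a set of $n\ge2$ elements, and let $\Pi$ consist of the pairs $\pi=(A,B)$ of disjoint subsets of $T$. We write $\chi_X$ for the incidence vector of $X$, $\chi_e$ for a unit vector, $x(X)$ for $\chi_Xx$, and $\|x\|$ for the $\ell_1$-norm. Put $\chi_\pi:=\chi_A-\chi_B$, and write $\pi\preceq\pi'$ if $\chi_\pi\le\chi_{\pi'}$. A function $f$ on $\Pi$ is *bisubmodular* if

$$f(\pi)+f(\pi')\ge f(\pi\wedge\pi')+f(\pi\vee\pi')\tag{1}$$

for all $\pi=(A,B)$ and $\pi'=(A',B')$, where

$$\pi\wedge\pi':=(A\cap A',B\cap B'),\qquad \pi\vee\pi':=((A\cup A')-(B\cup B'),(B\cup B')-(A\cup A')).$$

Its *greedy-polyhedron* is $Q_f:=\{x:\chi_\pi x\le f(\pi)\text{ for all }\pi\in\Pi\}$.

Throughout, $f$ and $f'$ are integer-valued bisubmodular functions that vanish at $(\emptyset,\emptyset)$ and are nonnegative on the pairs $(A,\emptyset)$. We study the problem

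$$\text{maximize }x(T)\text{ over }Q_f\cap Q_{f'}\cap\mathbf R^T_+.\tag{2}$$

The function $g(X):=\min\{f(A,\emptyset):A\supseteq X\}$ defines a polymatroid $P$. Define $g'$ and $P'$ from $f'$ in the same way. Then (2) has the relaxation

$$\text{maximize }x(T)\text{ over }P\cap P'.\tag{3}$$

By Edmonds' theorem [Ed], (3) has an integral optimal solution, and the maximum of $x(D)$ over $P\cap P'$ is

$$\mu(D):=\min\{g(X)+g'(D-X):X\subseteq D\}.$$

The *deficits* of a vector $x$ are $\delta(x):=\max_\pi(\chi_\pi x-f(\pi))$ and $\delta'(x):=\max_\pi(\chi_\pi x-f'(\pi))$. Put $d(x):=\delta(x)+\delta'(x)$.

Our starting point is the work of Karzanov [Ka]. A pair $\pi$ is *$f$-closed* if $f(\pi')>f(\pi)$ for all $\pi'\succ\pi$. The functions $f,f'$ are *compatible* if

$$f'(A,B)+f(C,\emptyset)\ge f'(A-C,B-C)+f(C-(A\cup B),\emptyset)\tag{4}$$

for all $f'$-closed $(A,B)$ and $f$-closed $(C,\emptyset)$, and the same holds with $f,f'$ interchanged. For compatible functions he proved the following [Ka, Statements 2–4].

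- Problems (2) and (3) have the same value.
- An integral optimum $x$ of (3) can be turned into a half-integral optimum $r$ of (2) by $d(x)$ steps through optima of (3), each changing at most three coordinates. With longer steps, $O(n^2)$ iterations suffice. Each of them minimizes a bisubmodular function.
- For some partition of $T$ into two sets, rounding $r$ up on the first gives a point of $Q_f$, and rounding it up on the second gives a point of $Q_{f'}$.

The last property, combined with the approach of Frank, Karzanov and Sebő [FKS], yields integral maximum multiflows.

We weaken the hypothesis and strengthen the conclusions. A *transfer* of *size* $\varepsilon>0$ from $u$ to $v$ replaces $x$ by $x+\varepsilon(\chi_v-\chi_u)$. It is *integral* if $\varepsilon$ is an integer. A *descent* is a sequence of transfers through optimal solutions of (3), each of which lowers $d$ by twice its size.

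**Definition.** The pair $f,f'$ is *reducible* if the following holds for every optimal solution $x$ of (3), integral or not. Whenever $\delta(x)$ or $\delta'(x)$ is positive, some transfer leading to another optimal solution lowers that deficit by twice its size.

**Statement 1.** *(i) The pair $f,f'$ is reducible if and only if for every optimal solution $x$ of (3) there is an optimal solution $r$ of (3) that is feasible for (2) and satisfies $\|r-x\|=d(x)$. In particular, (2) and (3) then have the same value.*

*(ii) The pair is reducible if*

$$f'(A,B)+f(C,\emptyset)\ge\mu((A\cup B)\triangle C)\tag{5}$$

*for all $f'$-closed $(A,B)$ and $f$-closed $(C,\emptyset)$ with $\emptyset\ne B\subseteq C$, and the same holds with $f,f'$ interchanged.*

For $B\subseteq C$, the right side of (4) is at least that of (5). Thus compatible pairs are reducible. An example in Section 2 shows that the converse fails. Our main results are the next three statements.

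**Statement 2.** *Let $f,f'$ be reducible, and let $x$ be an integral optimal solution of (3). There are an integral optimal solution $y$ of (3) and disjoint pairs $(u_i,v_i)$, indexed by a disjoint union $I=I_1\cup I_2$, such that $r:=y+\frac12\sum_{i\in I}(\chi_{v_i}-\chi_{u_i})$ has these properties:*

*(i) $r$ is optimal for (2), $\|r-x\|=d(x)$, and no optimal solution of (2) is nearer to $x$;*

*(ii) there is a descent that reaches $y$ from $x$ by at most $n^2/4$ integral transfers, and then reaches $r$ by $|I|\le n/2$ transfers of size $1/2$;*

*(iii) for all $t\in[-\frac12,\frac12]^I$,*

$$r+\sum_{i\in I_1}t_i(\chi_{v_i}+\chi_{u_i})+\sum_{i\in I_2}t_i(\chi_{v_i}-\chi_{u_i})\in Q_f\cap\mathbf R_+^T,$$

*and the same holds for $Q_{f'}$ with $I_1,I_2$ interchanged.*

Cutting the transfers in (ii) into pieces of size $1/2$ gives exactly $d(x)$ steps. So the three-coordinate steps of [Ka] are never needed. Karzanov's rounding property concerns one point of each cube in (iii), obtained by taking $t_i=1/2$ in the first sum and $t_i=0$ in the second.

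For the algorithm we assume value oracles for $h(\pi):=\min\{f(\pi'):\pi'\succeq\pi\}$ and for the analogous function $h'$. In the multiflow application of [Ka] one has $h=f$ and $h'=f'$. In general, a value of $h$ is itself found by bisubmodular minimization, which takes strongly polynomial time [MF]. A minimization is understood to return the smallest minimizer and, for set functions, also the largest one.

**Statement 3.** *Let $f,f'$ be reducible, and let an integral optimum $x$ of (3) and a set attaining $\mu(T)$ be given. With these oracles, a solution with properties (i) and (iii) of Statement 2 can be found by one more polymatroid intersection, on $2n$ elements, followed by a rounding step and at most $n$ transfers. Apart from that intersection, the method uses two minimizations of bisubmodular functions and $O(n)$ minimizations of submodular set functions.*

The additional intersection moves the initial point. If all movement must be made by transfers, an almost linear number still suffices.

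**Statement 4.** *In Statement 2(ii), the bound $n^2/4$ can be replaced by $O(n\log^4n)$. For every even $n$ there is a reducible instance in which every descent from $x$ to an optimum of (2) has at least $n/4$ transfers.*

Statement 4 is an existence result. Also, (2) is solvable in polynomial time by the ellipsoid method, and we make no running-time comparison with such general methods.

Sections 2, 3 and 4 contain the proofs. In Section 5 we show that the all-unit objective cannot be replaced by an arbitrary one, and disprove Conjecture 5 of Sadli and Sebő [SS].

## 2. Deficits

We use standard facts on base polytopes; see [Fu]. Let $g$ be a submodular function on the subsets of $V$ with $g(\emptyset)=0$. A *base* is a vector $z$ whose *slack* $s_z(X):=g(X)-z(X)$ is nonnegative for all $X$ and zero for $X=V$. Sets of slack zero are *tight*. They are closed under union and intersection, and $D_z(v)$ denotes the smallest tight set containing $v$. The largest size of a transfer from $u$ to $v$ that leads to a base is

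$$\operatorname{cap}_z(u,v):=\min\{s_z(X):v\in X,\ u\notin X\}.$$

It is positive exactly when $u\in D_z(v)$.

The smallest critical pairs used below, and the way we uncross with them, come from [Ka, Section 3].

The operations $\wedge$ and $\vee$ are monotone in each argument with respect to $\preceq$. Hence $h$ is bisubmodular. Also $h(X,\emptyset)=g(X)$, and replacing $f$ by $h$ does not change the deficit of a nonnegative vector. The same holds for $h'$.

Fix a partition $T=Z\cup Z'$ with $g(Z)+g'(Z')=\mu(T)$. Let $\mathcal B$ be the base polytope of $g$ restricted to $Z$, and $\mathcal B'$ that of $g'$ restricted to $Z'$. A vector of $P\cap P'$ is optimal if and only if it lies in $\mathcal B\times\mathcal B'$. For $z\in\mathbf R^Z$ and disjoint $A,B\subseteq Z$ put

$$\Delta_z(A,B):=z(A)-z(B)-h'(A\cup Z',B)+g'(Z').$$

Then $\Delta_z(\emptyset,\emptyset)=0$ and

$$\Delta_z(\pi)+\Delta_z(\pi')\le\Delta_z(\pi\wedge\pi')+\Delta_z(\pi\vee\pi').\tag{6}$$

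**Claim 1.** *Let $x=(z,z')$ with $z\in\mathbf R^Z_+$ and $z'\in\mathcal B'$. Then $\delta'(x)=\max\Delta_z$. Moreover, $x\in P'$ if and only if $\Delta_z(C,\emptyset)\le0$ for all $C\subseteq Z$.*

*Proof.* Put $\Gamma(\pi):=\chi_\pi x-h'(\pi)$ and $\zeta:=(Z',\emptyset)$. For every $\pi=(A,B)\in\Pi$ we have $\Gamma(\pi\wedge\zeta)\le0=\Gamma(\zeta)$. So (1) gives $\Gamma(\pi)\le\Gamma(\pi\vee\zeta)$. Applying this twice,

$$\Gamma(A,B)\le\Gamma(A\cup Z',B-Z')=\Delta_z(A\cap Z,B\cap Z).$$

Both assertions follow. •

Call $z\in\mathcal B$ *admissible* if $\Delta_z(C,\emptyset)\le0$ for all $C\subseteq Z$. Define admissible vectors of $\mathcal B'$ symmetrically. By Claim 1, the optimal solutions of (3) are exactly the pairs of admissible vectors. On this set, $\delta'$ depends only on the part in $Z$, and $\delta$ only on the part in $Z'$. The two parts can therefore be treated separately. We describe the part in $Z$, writing $\delta'(z):=\max\Delta_z$.

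A pair attaining this maximum is *critical* for $z$. By (6), the critical pairs are closed under $\wedge$. So there is an inclusionwise smallest one, denoted by $(A_z,B_z)$.

Fix an admissible $x\in\mathcal B$. Put $\pi^0=(A,B):=(A_x,B_x)$ and $S:=A\cup B$. For $w\in\mathbf R_+^S$, let $x[w]$ be obtained from $x$ by subtracting $w$ on $A$ and adding $w$ on $B$. The function

$$\rho(W):=\delta'(x)-\Delta_x(A-W,B-W),\qquad W\subseteq S,$$

is submodular by (6). It is zero on $\emptyset$ and positive elsewhere. Hence

$$R:=\{w\in\mathbf R^S_+:w(W)\le\rho(W)\text{ for all }W\subseteq S\}$$

is a polymatroid. For $w\in R$, the polymatroid $\{w'\ge0:w+w'\in R\}$ has the rank function

$$\rho_w(W):=\min\{\rho(W')-w(W'):W\subseteq W'\subseteq S\}.$$

An element $e$ is *free* for $w$ if $\rho_w(e)>0$.

**Claim 2.** *Let $w\in R$ and $z:=x[w]$. Then $\delta'(z)=\delta'(x)-w(S)$. The sets $A_z$ and $B_z$ consist of the free elements of $A$ and $B$, respectively. If $z\in\mathcal B$, then $z$ is admissible.*

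*Proof.* For $W\subseteq S$ we have

$$\Delta_z(A-W,B-W)=\delta'(x)-w(S)-(\rho(W)-w(W)).\tag{7}$$

Thus $\Delta_z(\pi\wedge\pi^0)\le\Delta_z(\pi^0)$ for every $\pi$. By (6), $\Delta_z(\pi)\le\Delta_z(\pi\vee\pi^0)$. The pair $\pi'':=(\pi\vee\pi^0)\vee\pi^0$ contains $\pi^0$ componentwise, so

$$\Delta_z(\pi)\le\Delta_z(\pi'')=\Delta_x(\pi'')-w(S)\le\delta'(x)-w(S).$$

Equality holds for $\pi=\pi^0$, which proves the first assertion.

Since $\pi^0$ is critical for $z$, (7) gives $(A_z,B_z)=(A-W,B-W)$, where $W$ is the largest set with $w(W)=\rho(W)$. This is the set of nonfree elements.

Finally, apply (6) to $(C,\emptyset)$ and the critical pair $\pi^0$. We get $\Delta_z(C,\emptyset)\le\Delta_z(C\cap A,\emptyset)\le\Delta_x(C\cap A,\emptyset)\le0$. •

Put $\mathcal W:=\{w\in R:x[w]\in\mathcal B\}$. Every $w\in\mathcal W$ has $w(A)=w(B)$.

The part of the definition of reducibility that concerns $\delta'$ is equivalent to the following condition.

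(8) *For every admissible $z$ with $\delta'(z)>0$ there are $u\in A_z$ and $v\in B_z$ with $u\in D_z(v)$.*

Indeed, a transfer between optimal solutions has both elements in $Z$ or both in $Z'$. If it lowers $\delta'$ by twice its size, it must go from $A_z$ to $B_z$. Conversely, a small transfer as in (8) has the required effect, by Claim 2 applied with $z$ in place of $x$.

**Proof of Statement 1.** (i) Suppose (8) holds, and choose $w\in\mathcal W$ with $w(S)$ maximum. If $\delta'(x[w])>0$, then (8) and Claim 2 allow us to add some $\varepsilon(\chi_u+\chi_v)$ to $w$. Hence $\delta'(x[w])=0$, and $\|x[w]-x\|=w(S)=\delta'(x)$. The part in $Z'$ is treated in the same way.

For the converse, note that every $r\in\mathcal B$ with $\delta'(r)=0$ satisfies

$$\|x-r\|\ge\chi_{\pi^0}(x-r)\ge\delta'(x),\tag{9}$$

and similarly on $Z'$. If the total distance equals the sum of the deficits, equality holds throughout (9). So $r=x[w]$ for some $w\ge0$ with $w(A)=w(B)=\delta'(x)/2$. If this number is positive, take $v\in B$ with $w(v)>0$. Since $r(D_x(v))\le x(D_x(v))$, the set $D_x(v)$ meets $A$. This is (8).

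(ii) Let $x=(z,z')$ be optimal for (3), and suppose (8) fails for $z$. Then $C_0:=\bigcup_{v\in B_z}D_z(v)$ is tight, contains $B_z$, and is disjoint from $A_z\cup Z'$.

Taking $\preceq$-maximal minimizers in the definitions of $h$ and $h'$, choose an $f$-closed $(C,\emptyset)\succeq(C_0,\emptyset)$ and an $f'$-closed $(\bar A,\bar B)\succeq(A_z\cup Z',B_z)$ with

$$f(C,\emptyset)=g(C_0),\qquad f'(\bar A,\bar B)=h'(A_z\cup Z',B_z).$$

Since $x(C)\le f(C,\emptyset)=x(C_0)$, the vector $x$ vanishes on $C-C_0$. Since $(A_z,B_z)$ is critical, $x$ vanishes on $\bar A-(A_z\cup Z')$, and

$$x(\bar A)-x(\bar B)=f'(\bar A,\bar B)+\delta'(x).$$

It follows that $x(\bar A\cap C)=0$. Also $\bar B\subseteq C$, and $\bar B\ne\emptyset$ because $x\in P'$. For $D:=(\bar A\cup\bar B)\triangle C$ we obtain

$$\mu(D)\ge x(D)=x(\bar A)-x(\bar B)+x(C)=f'(\bar A,\bar B)+f(C,\emptyset)+\delta'(x).$$

This contradicts (5). •

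**Example.** Partition $T$ into nonempty sets $U,U'$. Let $g$ be any integral polymatroid function with $g(U)=g(U')>0$. Put $f(A,B):=g(A)$ and

$$f'(\pi):=g(T)\cdot\max\{0,\ \max_{u\in U,\,u'\in U'}(\chi_\pi(u)+\chi_\pi(u'))\}.$$

The second factor is the bisubmodular rank function of the delta-matroid with feasible sets $\emptyset$ and $\{u,u'\}$. Here $Q_{f'}=\{x\ge0:x(U)=x(U')\le g(T)\}$, and the optima of (3) are the bases of $g$.

All $f$-closed pairs have $B=\emptyset$. The only $f'$-closed pairs with $B\neq\emptyset$ are $(U,U')$ and $(U',U)$. For $C\supseteq U'$ we have $\mu(T-C)\le g(U)=g(U')\le g(C)$, and symmetrically for $C\supseteq U$. So (5) holds. If $g(U')<g(T)$, however, then (4) fails for $(U,U')$ and the $g$-closure $C$ of $U'$, where it reads $g(U')\ge g(T)$.

Now let $|U|=|U'|$, fix a perfect matching between $U$ and $U'$, and let $g(X)$ count its edges that meet $X$. Start from $x=\chi_U$. Transfers have size at most 1, and $x(U)$ must fall from $n/2$ to $n/4$. This proves the lower bound in Statement 4.

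## 3. Algorithm

Let $f,f'$ be reducible. We keep the notation of Section 2, with $x$ integral, and work on $Z$.

INPUT: an integral $w\in\mathcal W$, for instance $w=0$.

OUTPUT: a half-integral $w^*\in\mathcal W$ with $\delta'(x[w^*])=0$.

For the current $w$ put $y:=x[w]$. A pair $(u,v)\in A\times B$ is *active* if $u,v$ are free and $u\in D_y(v)$. An active pair is *wide* if $\rho_w(\{u,v\})\ge2$.

*Stage 1.* Scan the elements $v\in B$ once, in any order. While there is a wide pair $(u,v)$, add $\lambda(\chi_u+\chi_v)$ to $w$, where

$$\lambda:=\min\{\operatorname{cap}_y(u,v),\ \rho_w(u),\ \rho_w(v),\ \lfloor\rho_w(\{u,v\})/2\rfloor\}.$$

This is the largest integer that keeps $w$ in $\mathcal W$, and it is positive.

*Stage 2.* Choose an inclusionwise maximal family of active pairs $(u_1,v_1),\dots,(u_k,v_k)$ with $\rho_w(\{v_1,\dots,v_k\})=k$. Put

$$w^*:=w+\tfrac12\sum_i(\chi_{u_i}+\chi_{v_i}),\qquad r:=x[w^*].$$

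**Correctness of the algorithm.**

**Claim 3.** *Stage 1 uses each pair at most once, and leaves no wide pair.*

*Proof.* The values of $\rho_w$ never increase. While $v$ is scanned, $D_y(v)$ can only shrink, since it contains both elements of each transfer. A pair is not wide just after its use, so it cannot become wide again during this scan.

When the scan of $v$ ends, put $D:=D_y(v)$. If $v$ is still free, then $\rho_w(\{u,v\})=1$ for every free $u\in A\cap D$. A later transfer from an element of $D$ therefore makes $v$ nonfree. A transfer from an element outside $D$ leaves $D$ tight. In neither case does a wide pair containing $v$ appear. •

From now on, $w$ and $y$ are the vectors at the end of Stage 1. Every active pair has $\rho_w(u)=\rho_w(v)=\rho_w(\{u,v\})=1$. By submodularity, it satisfies

$$\rho_w(W\cup\{u\})=\rho_w(W\cup\{v\})=\rho_w(W\cup\{u,v\})\quad\text{for all }W\subseteq S.\tag{10}$$

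Hence any choice of one element from each selected pair gives a set $J$ of rank $k$. Its elements have rank 1, so every subset of $J$ has rank equal to its cardinality. In particular, the selected pairs are disjoint and $w+\chi_J\in R$. By convexity,

$$w+\sum_i\big((\tfrac12-t_i)\chi_{u_i}+(\tfrac12+t_i)\chi_{v_i}\big)\in R\quad\text{for all }t\in[-\tfrac12,\tfrac12]^k.\tag{11}$$

The next claim is a case of the usual simultaneous exchange lemma (cf. [Fu]).

**Claim 4.** *$y+\sum_i\theta_i(\chi_{v_i}-\chi_{u_i})\in\mathcal B$ for all $\theta\in[0,1]^k$.*

*Proof.* Put $D_i:=D_y(v_i)$. For $j\ne i$ the set $\{u_j,v_i\}$ has rank 2, so $u_j\notin D_i$ by Claim 3. Consequently $v_j\notin D_i$ as well.

It suffices to show that $s_y(X)$ is at least the number of indices $i$ with $v_i\in X$ and $u_i\notin X$. For such an index, $X\cap D_i$ is not tight. Hence

$$s_y(X)\ge s_y(X\cap D_i)+s_y(X\cup D_i)\ge1+s_y(X\cup D_i).$$

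The set $X\cup D_i$ has exactly one such index fewer, and induction applies. •

By (11) and Claim 4, $w^*\in\mathcal W$.

**Claim 5.** *$\delta'(r)=0$.*

*Proof.* Otherwise (8) and Claim 2 give $u\in A$ and $v\in B$, both free for $w^*$, with $u\in D_r(v)$. Let $N$ be the union of the selected pairs. Since $(w^*-w)(N)=k$ and $v$ is free for $w^*$, we have

$$\rho_w(\{v_1,\dots,v_k,v\})=\rho_w(N\cup\{v\})>k=\rho_w(N).$$

By (10), no pair $(u_i,v)$ is active. So $D_y(v)$ contains no $u_i$, and is tight for $r$. Thus $u\in D_r(v)\subseteq D_y(v)$. The pair $(u,v)$ is therefore active and could have been added in Stage 2, a contradiction. •

**Proof of Statement 2.** Run the algorithm from $w=0$ on $Z$ and on $Z'$. Let $I_2$ index the pairs in $Z$, and $I_1$ those in $Z'$. Part (i) follows from Claims 2 and 5 and from (9). Part (ii) follows from Claims 2–4, since $|A||B|\le|Z|^2/4$.

By (11) and Claims 2 and 5, each vector $r+\sum_{i\in I_2}t_i(\chi_{v_i}+\chi_{u_i})$ on $Z$ has $\delta'=0$. It is nonnegative, because Claim 4 gives $y(u_i)\ge1$. By Claim 4 on $Z'$, each vector $r+\sum_{i\in I_1}t_i(\chi_{v_i}-\chi_{u_i})$ on $Z'$ lies in $\mathcal B'$. Claim 1 now gives (iii) for $f'$. The proof for $f$ is symmetric. •

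**Proof of Statement 3.** One bisubmodular minimization finds $(A,B)$. We construct an integral $w\in\mathcal W$ with $\delta'(x[w])\le|S|$. The construction adapts the familiar doubling of bidirected networks; see [Hi] for a related use with bisubmodular constraints.

I. Let $R^*:=\{w\in R:w(S)=\delta'(x)\}$. By Statement 1, $R^*$ meets $\mathcal W$. Since $\rho(S)=\delta'(x)$, it is the base polytope of $R$. We seek $w^1,w^2$ with

$$x[w^1],\,x[w^2]\in\mathcal B,\qquad (w^1|_A,w^2|_B),\,(w^2|_A,w^1|_B)\in R^*.\tag{12}$$

This system has a solution with $w^1=w^2$. Introduce the vector

$$\xi:=(-w^1|_A,\ w^1|_B;\ w^2|_A,\ -w^2|_B)$$

on two copies of $Z$, with zeros outside the copies of $S$. The first two conditions in (12) say that $\xi\in(\mathcal B-x)\times(x-\mathcal B)$. The last two say that $\xi\in(-R^*)\times R^*$, with the coordinates grouped differently. Both products are integral base polytopes. After a translation, one polymatroid intersection therefore gives an integral solution of (12). The average $\bar w:=(w^1+w^2)/2$ is half-integral and lies in $\mathcal W\cap R^*$.

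II. Put $w^\circ:=\lfloor\bar w\rfloor$. Start from the vector $z$ obtained by subtracting $w^\circ$ from $x$ on $A$. Raise the coordinates in $B$, one at a time, as far as the polymatroid of $g$ on $Z$ and the bound $z\le x[w^\circ]$ permit. All maximal vectors of a polymatroid under a given bound have the same sum. Comparing with the componentwise minimum of $x[\bar w]$ and $x[w^\circ]$, we get $z(Z)\ge g(Z)-|B|/2$.

Next raise the coordinates in $A$ in the same way, up to their values in $x$. The result is maximal under a bound that dominates $x$, so it is a base. It equals $x[w]$ for an integral $w$ with $0\le w\le w^\circ$. Thus $w\in\mathcal W$, and

$$w(A)\ge w^\circ(A)-|B|/2\ge(\delta'(x)-|S|)/2.$$

Since $w(S)=2w(A)$, Claim 2 gives $\delta'(x[w])\le|S|$. This step uses $|S|$ submodular minimizations.

III. Run the algorithm from this $w$. Every transfer lowers $\delta'$ by at least 1, so there are at most $|S|$ transfers.

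For a free $v$, the pair $(u,v)$ is wide exactly when $u\in A\cap D_y(v)$ and $u$ is free for $w+\chi_v$. Each of $D_y(v)$, the set of free elements, and the four terms defining $\lambda$ is found by one submodular minimization. In Stage 2, scan $B$ once. Select an active pair containing $v$, if there is one, whenever $v$ is free for $w+\sum\chi_{v_i}$, the sum being over the pairs already selected. Thus both stages take $O(|S|)$ minimizations.

The same is done on $Z'$. The two intersection problems combine, as a direct sum, into one on $2n$ elements. Properties (i) and (iii) follow as before. •

## 4. Short descents

A sequence of transfers is *monotone* if no coordinate is both raised and lowered. By Claim 2, a monotone sequence from $x$ to $x[w]$ inside $\mathcal B$, where $w\in\mathcal W$, is a descent. So the upper bound in Statement 4 is a consequence of the following.

(13) *Any two integral points $x,y$ of an integral base polytope on at most $n$ elements are joined inside it by a monotone sequence of $O(n\log^4n)$ integral transfers.*

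The classical bound is quadratic [Fu, Section 3.3]. In this section $\mathcal B$ is an arbitrary integral base polytope on a set $V$ with $|V|\le n$, and $g(X):=\max\{z(X):z\in\mathcal B\}$. Put $\ell:=\lceil2\log_2n\rceil$. We use the following facts [Fu].

- (B1) Faces of $\mathcal B$ and its nonempty intersections with integral boxes are integral base polytopes. If $z(U)$ is constant on $\mathcal B$, then $\mathcal B$ is a product of base polytopes on $U$ and $V-U$.
- (B2) For $p\in\mathbf Z_+^V$, the maximum of $pz$ over $\mathcal B$ is $\sum_{t\ge1}g(\{e:p(e)\ge t\})$.
- (B3) If $z,z'$ are integral bases with $z(e)\ne z'(e)$, some unit transfer involving $e$ takes $z$ to a base and moves both coordinates toward $z'$. Hence $\|z-z'\|/2$ monotone unit transfers join $z$ to $z'$.
- (B4) $s_z(X)\le\sum_{u\notin X,\,v\in X}\operatorname{cap}_z(u,v)$.

For (B4), write $X=\bigcup_{v\in X}\bigcap_{u\notin X}X_{uv}$, where $X_{uv}$ attains $\operatorname{cap}_z(u,v)$. It follows that an integral base admits a unit transfer into any set that is not tight.

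We also use the theorem of Batson, Spielman and Srivastava [BSS, Theorem 1.1 with $d=4$]. It implies that a weighted graph on $V$ has a reweighted subgraph with at most $4|V|$ edges in which every cut has between 1 and 9 times its original weight.

A set *separates* two elements if it contains exactly one of them. The *atoms* of a family are the classes of elements that no member separates. The next claim and its proof by random sets are essentially due to Razborov [Ra].

**Claim 6.** *Let $\kappa\ge0$ be submodular, with $\kappa(X)=\kappa(V-X)$ and $\kappa(\emptyset)=0$. Every union $Y$ of atoms of $X_1,\dots,X_k$ satisfies $\kappa(Y)\le2\sum_i\kappa(X_i)$.*

*Proof.* Let $L,L'$ be independent uniformly random unions of atoms of some family. When a set $X$ is added to the family, $(L\cap X)\cup(L'-X)$ is a uniformly random union of the new atoms. The complement of $L'-X$ is distributed as $L\cup X$. Hence the new expected value of $\kappa$ is at most

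$$\mathbf E\kappa(L\cap X)+\mathbf E\kappa(L\cup X)\le\mathbf E\kappa(L)+\kappa(X).$$

For the whole family we get $\mathbf E\kappa(L)\le\sum_i\kappa(X_i)$. The set $L^*:=L\triangle(V-Y)$ is also uniform. Since $L\cap L^*=Y\cap L$ and $V-(L\cup L^*)=Y-L$, we have

$$\kappa(Y)\le\kappa(Y\cap L)+\kappa(Y-L)\le\kappa(L)+\kappa(L^*).$$

Take expectations. •

In Claims 7 and 8, $x$ and $y$ are integral bases and $s:=s_x+s_y$.

**Claim 7.** *For any $X_1,\dots,X_k$, the sum of $|(y-x)(D)|$ over their atoms $D$ is at most $3\ell\sigma$, where $\sigma:=\sum_is(X_i)$.*

*Proof.* Put $p:=\sum_i\chi_{X_i}$, and let $F$ be the face maximizing $p$. By (B2), the values of $s$ on the level sets of $p$ sum to at most $\sigma$. These sets form a chain, and a transfer into one of them increases the slack of none of them. So (B4) gives $x',y'\in F$ with $\|x-x'\|+\|y-y'\|\le2\sigma$.

Every $z\in F$ has $pz\ge p(x+y)/2$, and hence $\sum_is_z(X_i)\le\sigma/2$. For $J\subseteq\{1,\dots,k\}$ put $p_J:=\sum_{i\in J}\chi_{X_i}$. Then $p_Jz$ varies on $F$ by at most $\sigma/2$. The function

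$$\kappa(X):=\max_{z\in F}z(X)-\min_{z\in F}z(X)$$

satisfies the assumptions of Claim 6. By (B2) for $F$ and $-F$, its values on the level sets of $p_J$ sum to at most $\sigma/2$.

For a uniformly random $J$, the vector $p_J$ distinguishes two given atoms with probability at least $1/2$. Since $\binom n22^{-\ell}<1$, some $\ell$ such vectors distinguish all atoms. Apply Claim 6 to their level sets. It gives $\kappa(Y)\le\ell\sigma$ for every union $Y$ of atoms. Hence $\sum_D|(y'-x')(D)|\le2\ell\sigma$, and the required sum is at most $(2\ell+2)\sigma\le3\ell\sigma$. •

The next proof estimates a transportation cost by random partitions at all scales, a standard device (cf. [Ch]). Put $K:=486\ell^3$.

**Claim 8.** *The vector $y-x$ is the sum of a monotone list of at most $5|V|$ transfers with this property: for every $X$, the transfers whose elements are separated by $X$ have total size at most $Ks(X)$.*

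*Proof.* We first find numbers $\lambda_{uv}\ge0$ with $\sum\lambda_{uv}(\chi_v-\chi_u)=y-x$ whose sum over the pairs separated by any $X$ is at most $54\ell^3s(X)$. By Farkas' lemma, it suffices to prove

$$p(y-x)\le54\ell^3\sum_X\alpha_Xs(X)\tag{14}$$

whenever $\alpha\ge0$ and $|p(u)-p(v)|\le m(u,v)$ for all $u,v$. Here $m(u,v)$ is the sum of $\alpha_X$ over the sets separating $u,v$. Minimizing the right side of (14) with $m$ fixed, we may assume that at most $n^2$ of the $\alpha_X$ are nonzero.

For each $j\in\mathbf Z$ form a random family $\mathcal F_j$. Include each $X$ with $n^2\alpha_X\ge2^j$ independently, with probability $\min\{1,\ell\alpha_X/2^j\}$. The other sets contribute at most $2^j$ to any $m(u,v)$. So a pair with $m(u,v)>2^{j+1}$ remains unseparated with probability at most $\exp(-\ell)\le n^{-2}$. By the union bound and Markov's inequality, we can fix $\mathcal F_j$ so that it separates all such pairs and $\sigma_j:=\sum_{X\in\mathcal F_j}s(X)$ is at most twice its expectation. Then

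$$\sum_j2^j\sigma_j\le2\sum_Xs(X)\sum_{j:\,2^j\le n^2\alpha_X}\min\{2^j,\ell\alpha_X\}\le2(2+\ell^2)\sum_X\alpha_Xs(X).$$

Indeed, the terms with $2^j\le\alpha_X$ sum to at most $2\alpha_X$, and there are at most $\ell$ other terms.

Let $p_j(e)$ be the minimum of $p$ on the atom of $\mathcal F_j$ containing $e$. Then $0\le p-p_j\le2^{j+1}$, and $p_j$ is constant for large $j$. The difference $p_j-p_{j+1}$ is constant on the atoms of $\mathcal F_j\cup\mathcal F_{j+1}$, and its absolute value is at most $2^{j+2}$. By Claim 7,

$$p(y-x)=\sum_j(p_j-p_{j+1})(y-x)\le3\ell\sum_j2^{j+2}(\sigma_j+\sigma_{j+1})=18\ell\sum_j2^j\sigma_j.$$

Since $\ell\ge2$, this proves (14).

Now apply [BSS] to the graph with weights $\lambda_{uv}+\lambda_{vu}$. In the resulting graph, the cut of $X$ has weight between $|(y-x)(X)|$ and $Ks(X)$. By the supply-demand theorem [FF], this graph carries a flow with net inflow $y-x$. Decompose the flow into cycles and at most $5|V|$ paths from supply to demand vertices. Discard the cycles, and replace each path by a transfer between its ends. •

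**Claim 9.** *Let $z^0,\dots,z^k$ be real vectors with a common integral sum, where $z^i$ arises from $z^{i-1}$ by a transfer from $u_i$ to $v_i$. Their coordinates can be rounded up or down so that the sum is kept and the $i$th difference is a nonnegative multiple of $\chi_{v_i}-\chi_{u_i}$.*

*Proof.* For each element $e$ take a path from a common source to a common sink through nodes $(e,1),\dots,(e,k)$. Let its arcs carry $z^0(e),\dots,z^k(e)$. Add an arc from $(u_i,i)$ to $(v_i,i)$ carrying the size of the $i$th transfer, and a return arc carrying the sum. This is a circulation. By the integrality theorem [FF], its values can be rounded up or down to give an integral circulation. •

Translate so that $x=0$. Write $z\sqsubseteq z'$ if each $z'(e)-z(e)$ is zero or has the sign of $y(e)$, and let $[z,z']$ be the corresponding box. By (B1) we may assume that $\mathcal B\subseteq[0,y]$.

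Rounding can leave $\mathcal B$ at sets of small slack. We remove such sets by splitting along them and charging the smaller side, as in expander decompositions [KVV].

**Claim 10.** *Let $a,b$ be integral bases with $b\sqsubseteq2a$. There is a $\sqsubseteq$-increasing sequence of integral bases, with $O(n\ell^3)$ transfers, that starts within distance $O(n\ell)$ of $b/4$ and ends at a point $a'\sqsubseteq a$ within distance $O(n\ell)$ of $b/2$.*

*Proof.* We maintain an integral base polytope $F\subseteq\mathcal B$, integral points $p\sqsubseteq q$ of $F$, and a partition of $V$ into blocks. They satisfy

$$F\subseteq[p,q],\qquad p+q\sqsubseteq2a,\qquad z(U)\text{ is constant on }F\text{ for each block }U.$$

Initially $p=0$, $q=b$, $F=\mathcal B\cap[0,b]$, and there is one block. The points $p,q$ move only within $F$, and after each move $F$ is intersected with the new box. Slacks refer to $F$, and $s:=s_p+s_q$.

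Suppose that a subset $X$ of a block $U$ has $s(X)<8\min\{|X|,|U-X|\}$. Proceed as follows.

(a) While $X$ is not tight for $p$, make a unit transfer into $X$ at $p$. Then consider its two elements $e$ in turn. If $p(e)\ne q(e)$, move $q$ toward $p$ by a unit transfer involving $e$, using (B3).

(b) While $X$ is not tight for $q$, make a unit transfer into $X$ at $q$.

(c) Replace $F$ by its face maximizing $z(X)$, and split $U$ into $X$ and $U-X$.

Each round of (a) preserves $p+q\sqsubseteq2a$. Indeed, before the round an element $e$ of the transfer has $|p(e)|<|q(e)|$, and hence $|p(e)|<|a(e)|$. Afterwards either $|q(e)|$ has dropped, or $|q(e)|=|p(e)|\le|a(e)|$. Moves of $q$ cannot violate the condition.

In terms of the slacks before (a), there are at most $s_p(X)$ rounds in (a) and at most $s_q(X)+2s_p(X)$ transfers in (b). A split thus takes at most $5s(X)$ unit transfers. Each element is on the smaller side of at most $\log_2n$ splits. So, when no further split is possible, $p$ and $q$ have moved a total distance $O(n\ell)$.

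Now $F$ is a product over the blocks, and we treat the blocks one after another. On a block $U$, apply Claim 8 to $p$ and $q$. Divide all sizes in the list by $8K$, and perform the list $2K$ times, starting from $(3p+q)/4$. The sequence ends at $(p+q)/2$.

Each pass begins at a point $(1-t)p+tq$ with $\frac14\le t\le\frac12$. There a set $X\subseteq U$ has slack at least $s(X)/4$. During the pass its slack changes by at most $s(X)/8$. So it is always at least $\min\{|X|,|U-X|\}$.

Round the sequence by Claim 9. The sum on $U$ is kept, so the sum on $X$ changes by at most $\min\{|X|,|U-X|\}$. Hence all rounded points are bases. Their last point is $\sqsubseteq a$, because $(p+q)/2\sqsubseteq a$ and $a$ is integral. There are at most $10Kn$ transfers in all. •

**Proof of (13).** By (B1), every base is within distance $n$ of an integral base. Choose such an integral base $a_1$ for $y/2$. It suffices to join $0$ to $a_1$ monotonically. The same argument then joins $y$ to $a_1$, and we reverse that sequence.

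For $j=1,\dots,\ell-1$ we construct $a_{j+1}$ from $a_j$. Put $E_j:=\|a_j-2^{-j}y\|$. Take an integral base within distance $n$ of $2^{1-j}y$. By (B3), at most $n+2E_j$ unit transfers toward $0$ turn it into a base $b_j\sqsubseteq2a_j$. Thus

$$\|b_j-2^{1-j}y\|\le3n+4E_j.$$

Apply Claim 10 to $a_j$ and $b_j$, and let $a_{j+1}$ be the first point of the sequence. Then $E_{j+1}\le E_j+O(n\ell)$, so all $E_j$ are $O(n\ell^2)$. The last point is $\sqsubseteq a_j$ and within distance $O(n\ell^2)$ of $a_j$. We close this gap by (B3). Hence $a_{j+1}$ is joined to $a_j$ by an increasing sequence of $O(n\ell^3)$ integral transfers.

It remains to join $0$ to $a_\ell$. By (B4) and the supply-demand theorem, $y=\sum\lambda_{uv}(\chi_v-\chi_u)$ with $0\le\lambda_{uv}\le\operatorname{cap}_0(u,v)$. Among all nonnegative representations of $y$ on pairs of positive capacity, choose a basic one minimizing $\sum\lambda_{uv}/\operatorname{cap}_0(u,v)$. It has fewer than $n$ nonzero terms, and the minimum is at most $n^2\le2^\ell$. By convexity,

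$$\sum\theta_{uv}(\chi_v-\chi_u)\in\mathcal B\quad\text{whenever }0\le\theta\le2^{-\ell}\lambda.$$

All these directions are increasing, since $\mathcal B\subseteq[0,y]$. Start with $\theta:=\lfloor2^{-\ell}\lambda\rfloor$. While the sum exceeds $a_\ell$ in absolute value at some element, reduce by 1 a positive entry of $\theta$ involving that element. This happens $O(n\ell^2)$ times. So fewer than $n$ integral transfers reach a point $\sqsubseteq a_\ell$ within distance $O(n\ell^2)$ of $a_\ell$, and (B3) closes the gap.

The total number of transfers is $O(n\ell^4)$. This proves (13) and Statement 4. •

## 5. Multicommodity flows

Let $G$ be a graph with all degrees even, let $T$ be a set of its vertices, and let $\mathcal A_1,\mathcal A_2$ be partitions of $T$. A path is *allowed* if its ends lie in $T$ and belong to different classes in both partitions. Let $c(X)$ be the number of edges leaving $X$. For $i=1,2$, let $Q_i$ consist of the vectors $z\in\mathbf R_+^T$ with

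$$z(X\cap A)-z((X\cap T)-A)\le c(X)\quad\text{for all }X\subseteq V(G),\ A\in\mathcal A_i.\tag{15}$$

Call $z$ *realizable* if there are edge-disjoint allowed paths of which exactly $z(e)$ end at $e$, for each $e\in T$. The inequalities (15) are necessary even for a fractional packing of such paths.

Karzanov describes $Q_1$ and $Q_2$ by compatible even-valued functions [Ka, Section 4]. After halving these functions, our results apply. In particular, Statement 3 supplies the rounded vectors from which he obtains an integral maximum multiflow.

Sadli and Sebő conjectured that every vertex of $Q_1\cap Q_2$ is realizable [SS, Conjecture 5]. This would extend the integrality result to arbitrary weights on $T$.

**Statement 5.** *There are $G,T,\mathcal A_1,\mathcal A_2$ as above and an integral vertex $z$ of $Q_1\cap Q_2$ that is not realizable. Moreover, the elements where $z$ is odd cannot be partitioned into sets $N_1,N_2$ with $z+\chi_{N_i}\in Q_i$ for $i=1,2$.*

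*Proof.* Let $G$ be the cycle $1,2,\dots,7$ together with two parallel edges joining 2 and 5. Put $T:=V(G)$ and

$$\mathcal A_1:=\{\{1,2,3,6\},\{4,5,7\}\},\qquad\mathcal A_2:=\{\{1,5\},\{2,3,4,6,7\}\}.$$

The allowed paths join 1 to 4 or 7, or join 5 to 2, 3 or 6. Let $z:=(2,1,1,1,3,1,1)$.

Give weight 1 to the paths $17$, $25$, $65$, and weight $1/2$ to the paths $1234$, $1254$, $325$, $345$. This fractional packing has $z$ as its vector of ends, so $z\in Q_1\cap Q_2$.

Equality holds in (15) in the following cases:

- $A=\{1,2,3,6\}$ and $X=\{1\},\ \{1,2,3\},\ \{1,2,3,6,7\},\ T$;
- $A=\{1,5\}$ and $X=\{1,2,5\},\ \{1,2,5,6,7\},\ T$.

These seven equations are equivalent to

$$z_1=2,\quad z_2+z_3=2,\quad z_6=z_7,\quad z_4+z_5=4,$$

$$z_5-z_2=2,\quad z_6+z_7=2,\quad z_3+z_4=2.$$

They have a unique solution, so $z$ is a vertex.

A realization of $z$ must contain a path from 1 to 4. Vertex 5 has degree 4 and is an end of three paths, so this path avoids 5. It therefore uses both edges at 3. Then no path can end at 3, a contradiction.

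Finally, $z_1+z_2+z_3\le4$ is an inequality of $Q_1$, and $z_3+z_4\le2$ is an inequality of $Q_2$. Both are tight at $z$. So the odd element 3 can belong to neither $N_1$ nor $N_2$. •

In [SS] paths may not have terminals as inner vertices. To meet this convention, move each terminal to a new vertex, joined to the old one by four parallel edges. The proof remains valid when each set $X$ is enlarged by the corresponding new vertices.

The vertex $z$ is the only optimum for a suitable objective vector. Thus neither Statement 2(iii) nor the rounding property of [Ka] extends to arbitrary objectives, even for compatible pairs that come from graphs.
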